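\documentclass[11pt,oneside]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition} \newtheorem{defn}{Definition}
\theoremstyle{plain} \newtheorem{thm}[defn]{Theorem}
\newtheorem{lem}[defn]{Lemma}
\theoremstyle{remark} \newtheorem{rmk}[defn]{Remark}
\newtheorem{ex}[defn]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\muhat}{\widehat{\mu}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Filter}{\textup{\textsc{Filter}}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\textbf{How many rounds of averaging does robust estimation need?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

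\begin{abstract}
The simplest robust estimators of a gradient transform each observation and take an average. They need no iterative sub-routine, but their error grows with the dimension $d$. We show that this trade-off is unavoidable. Consider procedures that compute polynomially many averages per round, each to inverse-polynomial accuracy, with unlimited computation between rounds. For the mean of a contaminated Gaussian, the best error after $r$ rounds is $d^{\,2^{-\Theta(r)}}$, for $r$ up to a constant multiple of $\log\log d$. Polylogarithmic error therefore requires $\Omega(\log\log d)$ rounds, and we give an efficient algorithm that reaches error $O(\sqrt{\log\log d})$ in $O(\log\log d)$ rounds. When only the covariance is bounded, a single round cannot improve on per-coordinate estimation by more than a logarithmic factor. We also prove lower bounds for uncontaminated heavy-tailed samples. They rule out a sub-Gaussian estimator built from polynomially many averages in a fixed number of rounds, when each average is trusted only up to its sampling error.
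\end{abstract}

\section{Introduction}\label{sec:intro}

Robust gradient descent replaces the sample mean of the loss gradients by an estimate that resists heavy tails and outliers \citep{prasad2018}. This estimate is recomputed at every step, so its cost matters as well as its accuracy. \citet{holland2018} proposed a very cheap choice: average a smoothly truncated version of each gradient coordinate. There is no inner loop, but the resulting risk bound carries an extra factor of $d$. That paper closes by observing that the vector estimator of \citet{catoni2017} has the desired accuracy but no known implementation, and by asking for this gap to be closed.

Both estimators are functions of averages that can be specified in advance. The first uses one average per coordinate, and the second uses one for every direction on the sphere. Efficient estimators with dimension-free guarantees are now known, but they all iterate: they examine the data, reweight it, and examine it again. Is there an estimator with the form of the first, using polynomially many averages, and the accuracy of the second? If not, how much iteration is needed? The same questions arise in federated learning, where a server sees its clients only through secure averages and each round of averaging is a round of communication \citep{pillutla2022}.

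\paragraph{Review of related work}

For $n$ independent observations with covariance at most $I$, the optimal squared error at confidence $1-\delta$ is of order
\begin{align}\label{eqn:subgaussian}
\frac{d+\log(\delta^{-1})}{n}.
\end{align}
This is due to \citet{lugosi2019}, and polynomial-time procedures followed \citep{hopkins2020,depersin2022,dkp2020}. Analyses of simple norm clipping \citep{das2024} have an additional factor $\sqrt{d}$ in front of $\log(\delta^{-1})$.

For contaminated data, the first efficient procedures with mild dependence on $d$ are those of \citet{dkklms2016} and \citet{lai2016}. The latter recurses on the top eigenspace of a reweighted covariance matrix. It takes $O(\log d)$ steps and loses a factor $\sqrt{\log d}$ in the error. \citet{dong2019} obtain dimension-free error with polylogarithmically many reweightings. Our basic filter is a version of the recursion in \citep{lai2016}. Applying a mean estimator to outer products, as we do, is also the standard route to robust covariance estimation \citep{dkklms2016,lai2016}. What is new in our algorithm is the use of this step to take the square root of the dimension in a constant number of rounds.

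Our model is the statistical query model of \citet{kearns1998}, with the rounds counted. \citet{dks2017} introduced the method of hiding a moment-matched distribution in a random direction. Their bounds for robust mean estimation allow unlimited rounds and concern the dependence on the contamination level. Our Lemma \ref{lem:hide} adapts the Hermite analysis of \citet{dkrs2023}. Interaction is known to be necessary for some classification problems \citep{klnrs2011,dagan2020}. We know of no earlier lower bound on the number of rounds for robust mean estimation in this model.

\paragraph{Our contributions}

\begin{itemize}
\item A lower bound for every number of rounds. After $r$ rounds the error can be of order $d^{\,4^{-r}/9}$, even when the clean data is Gaussian with identity covariance (Theorem \ref{thm:main}).

\item An algorithm whose error exponent also decays geometrically in $r$ (Theorem \ref{thm:upper}). Together, the two results show that polylogarithmic error takes $\Theta(\log\log d)$ rounds.

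\item A nearly sharp trade-off between error and the number of averages for non-iterative procedures (Theorem \ref{thm:one}), and lower bounds for heavy-tailed samples without contamination (Theorem \ref{thm:heavy}).
\end{itemize}

\paragraph{Content overview}

Section \ref{sec:algorithm} describes the model and the algorithm. Section \ref{sec:theory} states and discusses the results, and section \ref{sec:conclusion} lists what remains open. Proofs are collected in the appendix.

\section{Overview of model and proposed algorithm}\label{sec:algorithm}

\paragraph{Averaging procedures}
Let $P$ be a distribution on $\RR^d$, for instance the empirical distribution of the loss gradients, and write $Pf=\int f\,dP$. An \emph{$(r,M,\tau)$-procedure} runs for $r$ rounds. In each round it chooses $M$ Borel functions $f:\RR^d\to[-1,1]$, called queries, and receives for each one a number within $\tau\le 1$ of $Pf$. The queries may depend on all earlier answers and on a random seed. At the end the procedure outputs a vector $\muhat$. Its computation is unrestricted, and its guarantees must hold for all admissible answers.

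Some tolerance is needed for the model to restrict anything, since exact averages of suitable functions determine the whole sample. The estimator of \citet{holland2018} has $r=1$ and $M=d$. That of \citet{catoni2017} has $r=1$ and a continuum of queries.

\paragraph{Centering and trimming}
Suppose that at least nine tenths of $P$ comes from a distribution with mean $\mu$ and covariance at most $I$, in dimension $k$. One round of coordinate-wise medians gives a center $c$ within $O(\sqrt{k})$ of $\mu$. A second round computes the second moment about $c$ of the points at distance $O(\sqrt{k})$ from it. This matrix has trace $O(k)$, so only $O(k/\lambda)$ of its eigenvalues exceed $\lambda$. On the remaining eigenspace, $c$ is already within $O(\sqrt{\lambda})$ of $\mu$. Taking $\lambda\approx k^{1/m}$ and recursing $m$ times gives a sub-routine $\Filter_m$, specified in the proof of Lemma \ref{lem:filter}. It returns a center and a set of retained points.

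\paragraph{Lifting}
With a constant threshold $\lambda$, this recursion shrinks the dimension only by a constant factor per step. To go faster, note that outliers which inflate the variance in many directions are very far out when viewed as matrices $(x-c)(x-c)^{T}$. Even a crude filter removes them. After that, only a few directions can have inflated variance.

\paragraph{Proposed estimation algorithm}
Algorithm \ref{algo:main} alternates these two steps. With $m=6$ and $J=\lceil\log_2\log d\rceil$, it has error $O(\sqrt{\log\log d})$ under the assumptions of the next section.

\begin{algorithm}
\caption{Robust mean estimation by lifted filtering}
\label{algo:main}
\begin{algorithmic}
\State \textbf{inputs:} number of stages $J\ge 0$, depth $m\ge 6$
\State $U\gets\RR^d$, $\muhat\gets 0$. Below, $x$ is an observation projected onto $U$.
\For{$j=1,\ldots,J$}
\State $c\gets$ center returned by $\Filter_m$ applied to $x$
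\State $W\gets$ set retained by $\Filter_m$ applied to $Y=(x-c)(x-c)^{T}$
\State $\widehat{S}\gets$ average of $Y$ conditional on $W$
\State $U'\gets$ span of the eigenvectors of $\widehat{S}$ with eigenvalue above $2$
\State Add to $\muhat$ the projection of $c$ onto $U\ominus U'$, and set $U\gets U'$
\EndFor
\State \textbf{return:} $\muhat$ plus the coordinate-wise median on $U$
\end{algorithmic}
\end{algorithm}

\section{Theoretical analysis}\label{sec:theory}

\paragraph{Sketch of the argument}

The upper bound follows the outline just given. The lower bound has three steps.
\begin{enumerate}
\item Show that a perturbation supported in an unknown subspace is invisible to a fixed query, provided its low-order moments vanish.
\item Place the clean mean at $\pm\rho u$, and use outliers spread along $u$ to cancel its effect on those moments. These outliers reveal $u$, but one further round is then needed to find the sign.
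\item Cancel the moments of these outliers in turn, using wider outliers in a larger random subspace, and repeat. The result is a chain of subspaces that can only be discovered one round at a time.
\end{enumerate}
Each repetition raises the dimension to a fixed power, so order $\log\log d$ of them fit into $\RR^d$.

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor. Convolution is denoted $*$, the point mass at $y$ is $\delta_y$, and $U\ominus U'$ is the orthogonal complement of $U'$ in $U$. The constant $C$ may change between lines and depends at most on $\kappa$ below.

\paragraph{Assumptions with examples}

\begin{enumerate}
\item[A0.] $P=(1-\eps)G+\eps Q$ with $0<\eps\le 1/10$. The distribution $Q$ is arbitrary, and the mean $\mu$ of $G$ satisfies $\|\mu\|\le\sqrt{d}$.
\item[A1.] The covariance of $G$ is at most $I$.
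\item[A2.] $\var_G\left((x-\mu)^{T}A(x-\mu)\right)\le\kappa\|A\|^2$ for every symmetric matrix $A$.
\end{enumerate}

\begin{ex}[Distributions satisfying A1 and A2]
Suppose that in some orthonormal basis $x-\mu$ has independent coordinates, with variances at most $1$ and fourth moments at most $\kappa$, where $\kappa\ge2$. The variance in A2 is then at most $\kappa\sum_i A_{ii}^2+2\sum_{i\ne j}A_{ij}^2\le\kappa\|A\|^2$. This covers $N(\mu,I)$, as well as distributions with no moments beyond the fourth.
\end{ex}

\paragraph{Analysis of Algorithm \ref{algo:main} with discussion}

We start with the sub-routine, which needs only a covariance bound.

\begin{lem}[Filtering]\label{lem:filter}
Let $P=(1-\eps)G+\eps Q$ on a Euclidean space of dimension $k$, with $\eps\le1/10$. Let $G$ have mean $\mu$ with $\|\mu\|\le R$, and covariance at most $vI$, where $R,v\ge1$ are known. In $2m$ rounds, with $M$ and $1/\tau$ polynomial in $(k,m,R)$, $\Filter_m$ returns a point $c$ and a set $W$ such that $G(W)\ge1/2$ and
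\begin{align*}
\|c-\mu\|^2+\sup_{\|e\|=1}P\left[1_W\ip{e}{x-c}^2\right]\le Cm^2v\,k^{1/m}.
\end{align*}
\end{lem}

\begin{lem}[One stage]\label{lem:stage}
Assume A0--A2, and consider a stage of Algorithm \ref{algo:main} with $\dim U=k$. It takes $4m+1$ rounds and yields $\dim U'\le Cm^4k^{3/m}$. The projection of $c-\mu$ onto $U\ominus U'$ has norm at most $5$.
\end{lem}

\begin{thm}[Upper bounds]\label{thm:upper}
The following can be achieved with $M$ and $1/\tau$ bounded by a fixed polynomial in $d$.
\begin{enumerate}
\item Under A0--A2, Algorithm \ref{algo:main} with $m=6$ uses $25J+1$ rounds and satisfies
\begin{align*}
\|\muhat-\mu\|^2\le C\left(J+d^{\,2^{-J}}\right).
\end{align*}
\item Under A0--A2, for fixed $0<\eta\le1/10$ and large $d$, error $C/\sqrt{\eta}$ is attained in $O(\eta^{-1}(\log d)^{\eta})$ rounds.
\item Under A0--A1 alone, for $m\le d$, error $Cm\,d^{1/(2m)}$ is attained in $2m$ rounds.
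\end{enumerate}
\end{thm}

\paragraph{Analysis of arbitrary procedures with discussion}

All of our lower bounds come from pairs of distributions that can be given the same answers.

\begin{defn}[Hard family]\label{defn:hard}
A \emph{$(\rho,\eps)$-hard family} for $(r,M,\tau)$ is a random element $\omega$ that determines a unit vector $u$, two distributions $P^{\pm}=(1-\eps)G^{\pm}+\eps Q^{\pm}$, and a single rule for answering queries, with the following properties.
\begin{enumerate}
\item $G^{\pm}$ has mean $\pm\rho u$ and covariance at most $I$, with $\rho\le\sqrt d$, and $\int\|x\|^2\,dQ^{\pm}\le2d$.
\item Let any deterministic procedure with $r$ rounds of $M$ queries run against the rule. With probability at least $0.99$ over $\omega$, the answer to every query $f$ is within $\tau$ of both $P^+f$ and $P^-f$.
\end{enumerate}
\end{defn}

The first ingredient says that after Gaussian smoothing, a bounded query behaves like a polynomial along most directions.

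\begin{lem}[Queries see only moments]\label{lem:hide}
Let $f:\RR^k\to[-1,1]$ and $\widetilde f(y)=\EE f(y+g)$, where $g\sim N(0,I)$. For every integer $q\ge1$ there is a polynomial $p$ of degree at most $q$ with the following property. If $k\ge256b^4$ and $y$ is uniform on the sphere of radius $a$, then
\begin{align*}
\EE\,|\widetilde f(y)-p(y)|\le3(a/b)^q.
\end{align*}
\end{lem}

The next lemma is the main construction.

\begin{lem}[Nested outliers]\label{lem:nested}
Let $q=\lfloor d^{\,4^{-r}/9}\rfloor$, and suppose that $q\ge\max\{50,\,r,\,2\log_2(M/\tau)\}$. For all $0<\rho\le q$ and $1/q\le\eps\le1/10$, there is a $(\rho,\eps)$-hard family for $(r,M,\tau)$ with $G^{\pm}=N(\pm\rho u,I)$.
\end{lem}

\begin{thm}[Number of rounds]\label{thm:main}
Fix $0<\eps\le1/10$ and a sufficiently large constant $B$. Let $e_r(d)$ be the infimum of the errors that an $(r,d^{B},d^{-B})$-procedure can guarantee with probability $2/3$, over all $P$ satisfying A0 with $G=N(\mu,I)$. For all large $d$ and all $1\le r\le\frac12\log_4\log d$,
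\begin{align*}
\left\lfloor d^{\,4^{-r}/9}\right\rfloor\;\le\;e_r(d)\;\le\;C\,d^{\,2^{-r/25}}.
\end{align*}
For any target error between $C\sqrt{\log\log d}$ and $\exp(\sqrt{\log d}/10)$, the least number of rounds that attains it is $\Theta(\log\log d)$. The same statements hold for the class defined by A0--A2, for any fixed $\kappa\ge2$.
\end{thm}

For fixed $r$, Lemma \ref{lem:nested} shows that the lower bound persists even when $M/\tau$ is exponential in a small power of $d$. For a single round and non-Gaussian clean data, we can identify the exact power of $d$.

\begin{thm}[Non-iterative procedures]\label{thm:one}
Suppose that
\begin{align*}
K_1(M,\tau):=\frac{\sqrt d}{5\,\lceil2\log_2(600M/\tau)\rceil}\ge10.
\end{align*}
For all $0<\eps\le1/10$ and $0<\rho\le\eps K_1$, there is a $(\rho,\eps)$-hard family for $(1,M,\tau)$. In particular, for every $(1,M,\tau)$-procedure there are a distribution satisfying A0--A1 and admissible answers under which $\|\muhat-\mu\|\ge\eps K_1$ with probability at least $0.49$.
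\end{thm}

\begin{rmk}[Sharpness of Theorem \ref{thm:one}]
Fix $\eps$. Coordinate-wise medians have error $O(\sqrt d)$, so with a polynomial budget they are optimal up to a factor $\log d$. Larger budgets can be matched as well. Put $b=20\sqrt d$, and query all monomials in $x/b$ of degree at most $q$, restricted to $\|x\|\le b$, with $\tau=(Cd)^{-q}$. By Jackson's theorem \citep{devore1993}, the answers determine the mean of every ramp function of $\ip{u}{x}$ with width $Cb/q$ on this ball, to within $1/50$, for all unit vectors $u$. This locates every $\ip{u}{\mu}$, and hence $\mu$, to within $O(1+\sqrt d/q)$. Thus the value of $\log(M/\tau)$ needed for dimension-free error in one round is $\sqrt d$, up to a logarithmic factor.
\end{rmk}

We now remove the contamination and consider an i.i.d.\ sample of size $n\ge2$. Heavy tails are in general a weaker opponent than adversarial outliers \citep{cherapanamjeri2024}, so this step needs an argument. Call an answer \emph{admissible for the sample} if it differs from the sample average of $f$ by at most the usual error bar
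\begin{align}\label{eqn:bar}
\sqrt{\frac{2V_n(f)\,\ell}{n}}+\frac{10\,\ell}{n},\qquad\ell=\log(400rM),
\end{align}
where $V_n(f)$ is the sample variance. This error bar does not grow with $\log(\delta^{-1})$.

\begin{thm}[Heavy-tailed samples]\label{thm:heavy}
Let $\delta\le1/100$, and suppose that $\theta:=\log(\delta^{-1})/(2n\log d)\le1/10$. Consider a procedure with $r$ rounds of $M$ queries, and let $K$ be given by either of the following:
\begin{enumerate}
\item $K=K_1(M,1/n)$, provided that $r=1$ and $K\ge10$;
\item $K=\lfloor d^{\,4^{-r}/9}\rfloor$, provided that $K\ge\max\{50,\,r,\,2\log_2(Mn)\}$.
\end{enumerate}
Then there are a distribution with mean $\mu$ and covariance at most $I$, and answers admissible for the sample, such that with probability greater than $\delta$,
\begin{align*}
\|\muhat-\mu\|^2\ge\tfrac1{16}\max\{K\theta,\;K^2\theta^2\}.
\end{align*}
\end{thm}

\begin{rmk}[Comparison with robust gradient estimators]
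Let $M$ and $n$ be polynomial in $d$, and ignore logarithmic factors. For any fixed $r$, the confidence term of (\ref{eqn:subgaussian}) must be multiplied by a positive power of $d$. For $r=1$ the factor is at least $\sqrt d$, as in the analysis of clipping. It rises to $d$ when $\log(\delta^{-1})$ is proportional to $n$, and this is the factor paid by the per-coordinate estimator of \citet{holland2018}. In particular, the guarantee of \citet{catoni2017} cannot be recovered from polynomially many approximate averages fixed in advance, whatever functions are averaged.

The error bars alone do not cause this loss. Let $n$ be a large polynomial in $d$, and let $\log(\delta^{-1})$ be a small multiple of $n$. With probability $1-\delta$, nine tenths of the sample has covariance $O(1)$ and mean within $O(1)$ of $\mu$ \citep{dkp2020}. For $\|\mu\|\le\sqrt d$, Lemma \ref{lem:filter} then gives error $O(\log d)$ in $O(\log d)$ rounds, under the same error bars.
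\end{rmk}

\begin{rmk}[Implications for learning]
For the loss $\|w\|^2/2-\ip{w}{x}$, the excess risk is $\|w-\mu\|^2/2$. Our lower bounds thus apply to the excess risk of any learner that uses $r$ rounds of averaging in total. They also apply to an $r$-round gradient estimator run at $w=0$. They do not prevent a descent method from carrying state between steps and spreading the required rounds over its outer loop.
\end{rmk}

\section{Conclusion}\label{sec:conclusion}

Estimators assembled from polynomially many approximate averages must iterate in order to avoid a polynomial dependence on the dimension. For Gaussian data, and more generally under A2, order $\log\log d$ rounds are necessary and sufficient to bring the error down to a polylogarithmic level.

Three questions remain. Under a covariance bound alone, we only know that the number of rounds needed for polylogarithmic error lies between order $\log\log d$ and order $\log d$. For error that is strictly independent of $d$, our upper bound under A2 is $(\log d)^{\eta}$ rounds, and we do not know whether $O(\log\log d)$ suffice. Finally, we have not optimized the dependence of the upper bounds on $\eps$.

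\appendix

\section{Technical appendix}

\subsection{Preliminaries}

\paragraph{Certifying a center}
In the setting of Lemma \ref{lem:filter}, let $G(W)\ge1/2$. For every point $c$ and unit vector $e$,
\begin{align}\label{eqn:certify}
\ip{e}{\mu-c}^2\le4v+5P\left[1_W\ip{e}{x-c}^2\right].
\end{align}
To see this, integrate $\ip{e}{\mu-c}^2\le2\ip{e}{x-\mu}^2+2\ip{e}{x-c}^2$ over $W$ with respect to $G$, and use $0.9\,G\le P$.

\paragraph{Extrapolation}
For every integer $q\ge1$ there are nodes $t_0,\ldots,t_q\in[1,q^2+1]$ and weights $a_0,\ldots,a_q$ such that
\begin{align}\label{eqn:extrapolate}
\sum_h a_h\,p(t_h)=p(0)\quad\text{whenever }\deg p\le q,\qquad\bar a:=\sum_h|a_h|\le4.
\end{align}
Take the extrema of the Chebyshev polynomial $T_q$, transported to this interval, and let $a_h$ be the Lagrange weights for evaluation at $0$. The weights alternate in sign, as do the values of $T_q$ at the nodes. Hence $\bar a=T_q(1+2/q^2)\le T_q(\cosh(2/q))=\cosh2<4$.

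\paragraph{Bernstein's inequality}
If $\deg p\le q$ and $|p|\le1$ on $[-b,b]$, then $|p'(t)|\le q/\sqrt{b^2-t^2}$ for $|t|<b$ \citep{devore1993}.

\paragraph{Slices of the sphere}
Let $f=\sum_lf_l$ be the spherical harmonic expansion of a square-integrable function on the unit sphere of $\RR^d$. As a function of the unit vector $u$, the average of $f$ over $\{x:\ip{u}{x}=s\}$ equals $\sum_l\gamma_l(s)f_l(u)$ in $L^2$. Here $\gamma_l$ is a polynomial of degree $l$, given by
\begin{align}\label{eqn:laplace}
\gamma_l(s)=\EE\left(s+\mathrm{i}\sqrt{1-s^2}\,\xi\right)^l,
\end{align}
where $\xi$ is one coordinate of a uniform unit vector in $\RR^{d-1}$. These are the Funk--Hecke and Laplace formulas \citep{atkinson2012}.

\paragraph{Empirical Bernstein inequality}
For a fixed $f$ with values in $[-1,1]$ and any $\ell>0$, the sample average is within $\sqrt{2V_n(f)\ell/n}+14\ell/(3(n-1))$ of its mean, with probability at least $1-4e^{-\ell}$ \citep[Theorem 4]{maurer2009}.

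\subsection{Proofs of results in the main text}

\begin{proof}[Proof of Lemma \ref{lem:filter}]
Rescale so that $v=1$. We first describe the median round. For a unit vector $e$, query $1\{\ip{e}{x}\le t\}$ for all integers $|t|\le R+6$, with tolerance $1/10$, and take the smallest $t$ whose answer is at least $1/2$. By Chebyshev's inequality, the true value is at most $0.14$ for $t\le\ip{e}{\mu}-5$, and at least $0.86$ for $t\ge\ip{e}{\mu}+5$. The selected $t$ is therefore within $6$ of $\ip{e}{\mu}$.

Now we define $\Filter_m$. Let $U_0$ be the whole space and $\lambda=1+148mk^{1/m}$. For $j=0,\ldots,m-1$, write $\Pi_j$ for the projection onto $U_j$ and $k_j=\dim U_j$, and do the following.
\begin{enumerate}
\item Take medians along an orthonormal basis of $U_j$. This gives $c_j\in U_j$ with $\|c_j-\Pi_j\mu\|^2\le36k_j$.
\item Put $W_j=\{x:\|\Pi_jx-c_j\|^2\le74mk_j\}$. Compute a symmetric matrix within Frobenius distance $1$ of
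\begin{align*}
S_j=P\left[1_{W_j}(\Pi_jx-c_j)(\Pi_jx-c_j)^{T}\right],
\end{align*}
and let $U_{j+1}\subseteq U_j$ be spanned by its eigenvectors with eigenvalue above $\lambda$.
\end{enumerate}
Since $\tr S_j\le74mk_j$, we have $k_{j+1}\le74mk_j/(\lambda-1)=k_j/(2k^{1/m})$. Thus $U_m=\{0\}$. Return $W=\bigcap_jW_j$ and $c=\sum_j(\Pi_j-\Pi_{j+1})c_j$.

The mean of $\|\Pi_jx-c_j\|^2$ under $G$ is at most $37k_j$. By Markov's inequality $G(W_j)\ge1-1/(2m)$, and so $G(W)\ge1/2$. Decompose a unit vector as $e=\sum_je_j$ with $e_j\in U_j\ominus U_{j+1}$. Then $\ip{e_j}{x-c}=\ip{e_j}{\Pi_jx-c_j}$, and the triangle inequality in $L^2(P)$ gives
\begin{align*}
P\left[1_W\ip{e}{x-c}^2\right]\le\Big(\sum_j\|e_j\|\sqrt{\lambda+1}\Big)^2\le m(\lambda+1).
\end{align*}
The bound on $\|c-\mu\|$ follows from (\ref{eqn:certify}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stage}]
The assumptions are preserved by projection, so we work inside $U$. Write $\Sigma$ for the clean covariance and $h=\mu-c$. The first filter gives $\|h\|^2\le Cm^2k^{1/m}$.

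Under $G$, the matrix $Y$ has mean $\Sigma+hh^{T}$. For symmetric $A$ with $\|A\|=1$, we have
\begin{align*}
\ip{A}{Y}=(x-\mu)^{T}A(x-\mu)+2\ip{Ah}{x-\mu}+h^{T}Ah,
\end{align*}
whose variance is at most $2\kappa+8\|h\|^2$. The second filter can thus be run with $v=Cm^2k^{1/m}$, in dimension at most $k^2$. Put $\Lambda=Cm^4k^{3/m}$. By Lemma \ref{lem:filter}, this filter returns $W$ and a matrix $Z$ with
\begin{align*}
\|Z-\Sigma-hh^{T}\|^2\le\Lambda,\qquad\sup_{\|A\|=1}P\left[1_W\ip{A}{Y-Z}^2\right]\le\Lambda.
\end{align*}
Let $S=P[1_WY]/P(W)$. Since $P(W)\ge0.45$, the Cauchy--Schwarz inequality gives $\|S-Z\|^2\le\Lambda/0.45$. One more round computes a symmetric $\widehat S$ with $\|\widehat S-S\|\le1$. As $\|hh^{T}\|^2\le C\Lambda$, we conclude that $\|\widehat S-\Sigma\|^2\le C\Lambda$.

Every unit vector $e\in U'$ has $e^{T}(\widehat S-\Sigma)e>1$. Summing squares over an orthonormal basis of $U'$ gives $\dim U'\le C\Lambda$. Every unit vector $e\in U\ominus U'$ has $P[1_W\ip{e}{x-c}^2]\le e^{T}Se\le3$, so (\ref{eqn:certify}) gives $\ip{e}{\mu-c}^2\le19$.
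\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Since $3/m\le1/2$, iterating Lemma \ref{lem:stage} shows that the final subspace has dimension
\begin{align*}
k\le(Cm^4)^2\,d^{(3/m)^J}.
\end{align*}
The errors made in different stages are orthogonal. Each stage contributes at most $25$ to the squared error, and the final medians contribute at most $36k$. Taking $m=6$ proves the first claim.

For the second, take $m=\lceil(\log d)^{\eta}\rceil$ and $J=\lceil2/\eta\rceil$. For large $d$ this gives $k\le\log d$. In the last round, take medians along a $1/2$-net of the unit sphere of $U$, which has at most $5^k\le d^2$ points. Choose any point of $U$ whose projections on these directions are all within $6$ of the medians. The projection of $\mu$ is one such point, and any two such points are within distance $24$. The squared error is thus at most $25J+24^2$.

The third claim is Lemma \ref{lem:filter}.
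\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hide}]
By the generating function of the Hermite polynomials,
\begin{align*}
\widetilde f(y)=\EE\left[f(g)\,e^{\ip{y}{g}-\|y\|^2/2}\right]=\sum_{l\ge0}\frac{\ip{F_l}{y^{\otimes l}}}{\sqrt{l!}},
\end{align*}
where the tensors $F_l$ satisfy $\sum_l\|F_l\|^2=\EE f(g)^2\le1$. Let $p$ be the sum of the terms with $l\le q$. If $y'$ is an independent copy of $y$, then
\begin{align*}
\EE\ip{F_l}{y^{\otimes l}}^2\le\|\EE\,y^{\otimes2l}\|=\left(\EE\ip{y}{y'}^{2l}\right)^{1/2}\le a^{2l}\left(\frac{(2l-1)!!}{k^l}\right)^{1/2}.
\end{align*}
Since $(2l-1)!!\le2^l\,l!$, the $l$th term of the series has mean absolute value at most $(2a/k^{1/4})^l\le(a/2b)^l$. For $a\le b$, summing over $l>q$ gives at most $(a/b)^q$. For $a>b$, we use $|\widetilde f|\le1$ and $\EE|p(y)|\le\sum_{l\le q}(a/2b)^l\le2(a/b)^q$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:nested}]
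We construct measures for a location $y$, and convolve them with $N(0,I)$ at the end.

\medskip\noindent\emph{Scales and subspaces.}
Put $b_{r+1}=q$ and $k_r=1$, and for $1\le i\le r$ set
\begin{align*}
b_i=q^{8\cdot4^{r-i}},\qquad k_{i-1}=256\,b_i^4,\qquad s_i=q^4b_{i+1}.
\end{align*}
Then $k_0\le q^{9\cdot4^r}\le d$, and $b_i\ge q^7b_{i+1}\sqrt{k_i}$ for each $i$. Let $\omega$ be a Haar-distributed orthogonal matrix. Apply it to a fixed chain of subspaces and a fixed unit vector in the last of them, to obtain
\begin{align*}
\RR^d=V_0\supset V_1\supset\cdots\supset V_r=\mathrm{span}(u),\qquad\dim V_i=k_i\quad(i\ge1).
\end{align*}
Write $\Pi_i$ for the projection onto $V_i$. With the nodes and weights of (\ref{eqn:extrapolate}), define for $1\le i\le r$
\begin{align*}
N_{i,h}=N(0,t_hs_i^2\Pi_i),\qquad\nu_i=\sum_ha_hN_{i,h},\qquad\beta_i=\frac{\eps}{r\bar a}\sum_h|a_h|N_{i,h}.
\end{align*}
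The signed measure $\nu_i$ has the same moments as $\delta_0$ up to degree $q$. Indeed, for a polynomial $p$ of degree at most $q$, the integral of $p$ against $N(0,ts_i^2\Pi_i)$ is a polynomial in $t$ of degree at most $q$, with value $p(0)$ at $t=0$.

A standard Gaussian vector in dimension $k$ satisfies $(\EE\|g\|^q)^{1/q}\le\sqrt{k+q}$. Therefore
\begin{align}\label{eqn:radius}
\left(\int\|y\|^q\,dN_{i,h}\right)^{1/q}\le2qs_i\sqrt{k_i+q}\le\frac{b_i}{4},\qquad N_{i,h}\{\|y\|>b_i\}\le4^{-q}.
\end{align}

\medskip\noindent\emph{A signed candidate.}
Let $\beta_{r+1}=(1-\eps)\delta_{\pm\rho u}$. This is the only place where the sign enters. For $1\le i\le r+1$, let $\alpha_i=\beta_i-\beta_i(\RR^d)\,\delta_0$, which has total mass zero. Define
\begin{align}\label{eqn:candidate}
\Delta_i=\alpha_{i+1}*(\delta_0-\nu_i),\qquad\pi^{\pm}=\delta_0+\alpha_1+\sum_{i=1}^r\Delta_i.
\end{align}
Each $\Delta_i$ is supported in $V_i$ and annihilates all polynomials of degree at most $q$. The masses of $\beta_1,\ldots,\beta_{r+1}$ add up to one, so (\ref{eqn:candidate}) can be rearranged as
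\begin{align*}
\pi^{\pm}=(1-\eps)\delta_{\pm\rho u}+\vartheta^{\pm},\qquad\vartheta^{\pm}=\sum_{i=1}^r\left(\beta_i-\alpha_{i+1}*\nu_i\right).
\end{align*}
The signed measure $\vartheta^{\pm}$ has total mass $\eps$.

\medskip\noindent\emph{The candidate is almost positive.}
We have
\begin{align*}
\alpha_{i+1}*\nu_i=\sum_ha_h\int\left(\delta_y*N_{i,h}-N_{i,h}\right)\beta_{i+1}(dy),
\end{align*}
and $\beta_{i+1}$ is supported in $V_i$. Fix $y\in V_i$ with $\|y\|\le b_{i+1}$. The density of $\delta_y*N_{i,h}$ with respect to $N_{i,h}$ is $\exp(\zeta Z-\zeta^2/2)$, where $\zeta=\|y\|/(s_i\sqrt{t_h})\le q^{-4}$ and $Z$ is standard normal under $N_{i,h}$. On $\{|Z|\le q\}$ this density is within $4q^{-3}\le1/(4q^2)$ of one. The complementary event has probability at most $2e^{-(q-1)^2/2}$ under each of the two measures.

By (\ref{eqn:radius}), or by $\rho\le q$ when $i=r$, the points with $\|y\|>b_{i+1}$ have $\beta_{i+1}$-mass at most $4^{-q}$. Since $1/(4q^2)\le\eps/(r\bar a)$, it follows that $|\alpha_{i+1}*\nu_i|$ is at most $\beta_i$ plus a measure of mass at most
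\begin{align*}
4\left(4e^{-(q-1)^2/2}+2\cdot4^{-q}\right)\le2^{-q}.
\end{align*}
Thus the negative part of $\vartheta^{\pm}$ has mass at most $r2^{-q}$.

Let $Q^{\pm}$ be the positive part of $\vartheta^{\pm}$, normalized to mass one and convolved with $N(0,I)$. Put $P^{\pm}=(1-\eps)N(\pm\rho u,I)+\eps Q^{\pm}$. For a query $f$, let $\widetilde f$ be its Gaussian smoothing on $\RR^d$. Then
\begin{align}\label{eqn:repair}
|P^{\pm}f-\pi^{\pm}\widetilde f\,|\le2r2^{-q}.
\end{align}
Moreover, $\vartheta^{\pm}$ is a signed combination, with total absolute weight at most $9r$, of probability measures whose second moments are at most $b_1^2$. Hence $\int\|x\|^2dQ^{\pm}\le d+9q^2b_1^2\le2d$. This verifies the first property in Definition \ref{defn:hard}.

\medskip\noindent\emph{The answering rule.}
In round $j\le r$, answer $f$ with $\pi_j\widetilde f$, where
\begin{align*}
\pi_j=\delta_0+\alpha_1+\sum_{i<j}\Delta_i.
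\end{align*}
This measure depends only on $V_1,\ldots,V_j$, and not on the sign. By induction, the queries that a deterministic procedure makes in round $j$ depend only on $V_1,\ldots,V_{j-1}$.

Consider such a query $f$. We have $\pi^{\pm}-\pi_j=\sum_{i\ge j}\Delta_i$, so fix $i\ge j$ and condition on $V_1,\ldots,V_{i-1}$. Now $f$ is fixed. Integrating out the Gaussian coordinates orthogonal to $V_{i-1}$ shows that the restriction of $\widetilde f$ to $V_{i-1}$ is the Gaussian smoothing, within $V_{i-1}$, of a function bounded by one. Since $\dim V_{i-1}\ge256b_i^4$, Lemma \ref{lem:hide} applies with $b=b_i$. Let $p$ be the polynomial it provides.

Conditionally, $\Delta_i$ is the image of a fixed signed measure under a Haar orthogonal transformation of $V_{i-1}$. That measure is a signed combination of probability measures with total absolute weight at most $2(1+\bar a)\le10$. By (\ref{eqn:radius}), under each of them the $L^q$ norm of $\|y\|$ is at most $b_{i+1}+b_i/4\le b_i/2$. Using $\Delta_ip=0$ and Fubini's theorem, we obtain
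\begin{align*}
\EE\,|\Delta_i\widetilde f\,|=\EE\,|\Delta_i(\widetilde f-p)|\le3\int\left(\frac{\|y\|}{b_i}\right)^qd|\Delta_i|\le30\cdot2^{-q}.
\end{align*}
Together with (\ref{eqn:repair}), this gives $\EE|P^{\pm}f-\pi_j\widetilde f\,|\le32r2^{-q}$. Apply Markov's inequality and a union bound over the $rM$ queries and the two signs. The probability that some answer is off by more than $\tau$ is at most
\begin{align*}
64r^2\,\frac{M}{\tau}\,2^{-q}\le64q^2\,2^{-q/2}\le0.01,
\end{align*}
where the last step uses $q\ge50$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first show that a $(\rho,\eps)$-hard family forces error $\rho$. Draw $\omega$, the seed of the procedure, and a uniform sign independently. Run against the rule, the procedure produces an output that does not depend on the sign. This output is at distance at least $\rho$ from one of $\pm\rho u$. So with probability at least $0.495$, all answers of the rule are admissible and the error is at least $\rho$. Fix $\omega$ and a sign for which this holds with probability at least $0.495$ over the seed. Answer by the rule whenever it is admissible, and exactly otherwise. These answers are always admissible, and the error is at least $\rho$ with probability at least $0.495$.

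For $r\le\frac12\log_4\log d$, the number $q$ in Lemma \ref{lem:nested} is at least $\exp(\sqrt{\log d}/9)-1$. For large $d$ this exceeds $50$, $r$, $1/\eps$ and $4B\log_2d$. The lemma applies with $\rho=q$, which gives the lower bound on $e_r(d)$. It also shows that error $\exp(\sqrt{\log d}/10)$ needs more than $\frac12\log_4\log d$ rounds.

For the upper bound on $e_r(d)$, use Theorem \ref{thm:upper} with $J=\lfloor(r-1)/25\rfloor$, so that $2^{-J-1}\le2^{-r/25}$. The term $\sqrt J$ is of smaller order in the stated range of $r$. Taking $J=\lceil\log_2\log d\rceil$ instead gives error $C\sqrt{\log\log d}$ in $O(\log\log d)$ rounds. The last sentence of the theorem holds because $N(\mu,I)$ satisfies A2 with $\kappa=2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
Put $q=\lceil2\log_2(600M/\tau)\rceil$ and $b=\sqrt{d-1}/2$. The hypotheses give $q\le\sqrt d/50$ and $\rho\le\eps b/(2q)$. Consider the functional $p\mapsto p(\rho)-p(-\rho)$ on polynomials of degree at most $q$, with the uniform norm on $[-b,b]$. By Bernstein's inequality its norm is at most $4q\rho/b\le2\eps$. By the Hahn--Banach and Riesz theorems, it is represented by a signed measure $\nu$ on $[-b,b]$ with total variation at most $2\eps$. The functional vanishes on constants, so the parts $\nu_+$ and $\nu_-$ have a common mass $\eps_0\le\eps$. The probability measures
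\begin{align*}
A^{\pm}=(1-\eps)\delta_{\pm\rho}+(1-\eps)\nu_{\mp}+\left(\eps-(1-\eps)\eps_0\right)\delta_0
\end{align*}
therefore have equal moments up to degree $q$.

Let $u$ be a uniform unit vector. To sample from $P^{\pm}$, draw $t\sim A^{\pm}$, and then draw $x$ uniformly from $\{x:\|x\|=2b,\ \ip{u}{x}=t\}$. Let $G^{\pm}$ be the component with $t=\pm\rho$. It has mean $\pm\rho u$ and covariance at most $I$. All points have squared norm $d-1$, so the first property in Definition \ref{defn:hard} holds.

The rule answers $f$ with $P^+f$. There is only one round, so the queries are independent of $u$. Expand $f$ in spherical harmonics on the sphere of radius $2b$. The terms of degree at most $q$ cancel in $P^+f-P^-f$. By orthogonality and (\ref{eqn:laplace}),
\begin{align*}
\left(\EE|P^+f-P^-f|^2\right)^{1/2}\le2\sup_{l>q}\,\sup_{|s|\le1/2}|\gamma_l(s)|\le2\left(2^{-q/2}+\mathbf{P}\{|\xi|>1/2\}\right)\le6\cdot2^{-q/2}.
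\end{align*}
The last step uses $\mathbf{P}\{|\xi|>1/2\}\le2e^{-(d-1)/8}$ and $q\le\sqrt d/50$. Some answer is off by more than $\tau$ with probability at most $6M2^{-q/2}/\tau\le0.01$. The error bound now follows from the first paragraph of the previous proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:heavy}]
Choose
\begin{align*}
(p,\eps,\rho)=\begin{cases}(K\theta,\;1/K,\;1),&K\theta\le1,\\(1,\;\theta,\;K\theta),&K\theta>1.\end{cases}
\end{align*}
In both cases $p\eps=\theta$, $\rho\ge1$, and $p\rho^2=\max\{K\theta,K^2\theta^2\}$. Theorem \ref{thm:one} or Lemma \ref{lem:nested} supplies a $(\rho,\eps)$-hard family for $(r,M,1/n)$.

Make the outliers rarer by setting $H^{\pm}=(1-\eps/d)G^{\pm}+(\eps/d)Q^{\pm}$. Because $\int\|x\|^2dQ^{\pm}\le2d$ and $\rho\le\sqrt d$, the mean of $H^{\pm}$ is within $1/2$ of $\pm\rho u$, and its covariance is at most $2I$. When $\rho=1$, its uncentered second moment is at most $3I$.

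For any distribution $D$, let $\bar D$ be the law of a vector that equals $x/(2\sqrt p)$, with $x\sim D$, with probability $p$, and equals zero otherwise. In both cases $\bar H^{\pm}$ has covariance at most $I$. Its mean is within $\sqrt p/4$ of $\pm\sqrt p\,\rho u/2$. The sample will be drawn from $\bar H^{\pm}$.

Answer a query $f$ with $(1-p)f(0)$ plus $p$ times the rule's answer to $f(\cdot/(2\sqrt p))$. In this simulated run, the queries, the answers and the output are determined by $\omega$ and the seed. With probability at least $0.495$ over $\omega$, the seed and a uniform sign, the following both hold:
\begin{itemize}
\item every answer is within $1/n$ of $\bar P^{\pm}f$;
\item the output is at distance at least $\sqrt p\,\rho/4$ from the mean of $\bar H^{\pm}$.
\end{itemize}
Fix such an outcome, and let $\mathcal E$ be the set of samples for which all the simulated answers are admissible in the sense of (\ref{eqn:bar}). The $rM$ queries are now fixed, so the empirical Bernstein inequality gives $(\bar P^{\pm})^{\otimes n}(\mathcal E)\ge0.99$.

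The distributions $\bar P^{\pm}$ and $\bar H^{\pm}$ are mixtures of the same three components. Applying the data processing inequality to the mixture weights yields
\begin{align*}
\mathrm{KL}\left((\bar P^{\pm})^{\otimes n};(\bar H^{\pm})^{\otimes n}\right)\le np\eps\log d=\tfrac12\log(\delta^{-1}).
\end{align*}
For any two probability measures, $\mathrm{KL}(D;D')\ge D(\mathcal E)\log(1/D'(\mathcal E))-\log2$. Hence $(\bar H^{\pm})^{\otimes n}(\mathcal E)\ge(\sqrt\delta/2)^{1/0.99}$.

Finally, give the simulated answer whenever it is admissible for the sample, and the exact sample average otherwise. Averaged over $\omega$ and the sign, the probability of an error of at least $\sqrt p\,\rho/4$ is at least $0.495\,(\sqrt\delta/2)^{1/0.99}$. This exceeds $\delta$ for $\delta\le1/100$. Fixing a suitable $\omega$ and sign completes the proof.
\end{proof}

\subsection{Computation}

Every query of Algorithm \ref{algo:main} is an indicator, or an indicator times a polynomial of degree at most four. The polynomial is bounded by $d^{O(1)}$ on the support of the indicator, so after rescaling, inverse-polynomial tolerance gives the accuracies used above. The largest matrices are the second moments of the lifted data, which have at most $d^4$ entries. Between rounds the algorithm needs only eigendecompositions and projections, so it runs in polynomial time.

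\end{document}
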